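# An O(log m log n)-Competitive Randomized Algorithm for Online Non-metric Facility Service Leasing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Leasing, Online Algorithms, Randomized Rounding, Competitive Analysis.

**Abstract:** In *Online Non-metric Facility Service Leasing* (non-metric OFSL), $n$ clients arrive over time and request subsets of $k$ services. The services are leased at $m$ facilities using $L$ lease types of length at most $l_{max}$. Markarian and Khallouf gave a competitive ratio of $O(\log(n+m\,l_{max})\log(Lm))$. We give a randomized algorithm whose ratio against an oblivious adversary is $O(\log m\log n)$, for all $L$, $l_{max}$ and $k$. It solves one offline facility location instance per client exactly, which may take exponential time. A polynomial-time version has ratio $O(\log m\log n+\log k)$. By known lower bounds, the first ratio is optimal up to doubly logarithmic factors when $\log^2 n\le m\le 2^n$. The second is optimal for polynomial time when $m$ and $k$ are polynomial in $n$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. If every request can be served by at most $f$ facilities, both versions are also $O(f\log L)$-competitive. We prove a matching lower bound for polynomial-time algorithms, for all fixed $f\ge3$ and $L\ge2$, under the same assumption.

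## 1 INTRODUCTION

A provider that rents medical services at outside sites must commit to contracts before it knows the demand. A long contract may go unused, and a series of short ones is expensive. Markarian and Khallouf (2021) modeled this situation as non-metric OFSL. The provider pays for its leases, for connecting clients to facilities, and for every day on which a reserved service is left unleased.

A randomized online algorithm is *$r$-competitive* if, on every input fixed in advance, its expected cost is at most $r$ times the optimal offline cost $Opt$. The main theorem of Markarian and Khallouf gives $r=O(\log(n+m\,l_{max})\log(Lm))$. Even with a single service and no fees, the best earlier bound we know is $O(\log n\log(mL))$ (Markarian and Meyer auf der Heide, 2019). Without leasing, $O(\log m\log n)$ is achievable (Alon et al., 2006).

We show that the bound without leasing holds for all of non-metric OFSL. More precisely, we obtain the competitive ratio $O(R)$, with

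$$R=\min\big\{\log f\cdot\log\Delta,\;\; f\cdot\log\min\{L,\log\Delta\}\big\},\tag{1}$$

where:

- $f\le m$ is the largest number of facilities that can provide a given service to a given client;
- $\Delta\le n$ is the largest number of clients that could use a given service at a given facility within $l_{max}$ consecutive days;
- $\log x$ stands for $\max\{1,\log_2x\}$, here and in all asymptotic bounds.

In particular, $R\le\log m\log n$. The algorithm solves one offline facility location instance per client. If these instances are solved approximately, it runs in polynomial time and its ratio is $O(R+\min\{f,\log k\})$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial-time algorithms cannot drop this additive term, and they cannot beat the product $f\log L$ by more than a constant factor.

The upper bound rests on three ideas.

1. Dormant fees do not depend on the clients. They can be handled separately at cost $O(Opt)$, which removes $l_{max}$.
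2. Each client first buys the connections of a *fallback plan*, chosen as if lease prices were discounted by a factor of about $\Delta^2$. A rounding failure can then be repaired one service at a time, which removes $k$. The plan also gives each request a reference price, and only $O(\log\Delta)$ lease types are close enough to that price to matter.
3. The multiplicative update acts directly on purchase probabilities, and its additive term grows with the rounding factor. This cancels the remaining $O(\log\Delta)$ types, which removes $L$.

**Outline.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 removes the fees and sets up a graph. Sections 5 and 6 present and analyze the algorithm. Section 7 contains the lower bounds, and Section 8 lists open questions.

## 2 RELATED WORK

Online leasing began with the *Parking Permit* problem of Meyerson (2005), whose randomized ratio is $\Theta(\log L)$. Coester and Turoczy (2026) determined this ratio up to an additive constant. Abshoff et al. (2016) obtained $O(\log(mL)\log n)$ for Set Cover leasing. There $n$ counts elements, whereas here every arrival counts as a new client. Markarian and Meyer auf der Heide (2019) treated the leasing variants of Vertex Cover and non-metric Facility Location. Markarian and Fachkha (2023) studied deterministic algorithms for the latter.

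Without leasing, Online Set Cover and non-metric Facility Location admit the ratio $O(\log m\log n)$ (Alon et al., 2006, 2009). For Set Cover this can be expressed in terms of frequency and set size (Buchbinder and Naor, 2009). Bienkowski et al. (2021) nearly matched the Facility Location bound deterministically, for a client universe known in advance. Markarian (2021) considered a purchase model with both services and opening costs. Lower bounds for randomized Online Set Cover are due to Korman (2005), Doron-Arad and Naor (2026), and Levin (2026).

The bound of Markarian and Khallouf (2021) does not mention $k$. Their last step sums failure probabilities over $n+m\,l_{max}$ client nodes, although their subroutine runs once per client *and service*. We therefore read their theorem as applying when $k$ is polynomial in $n+m\,l_{max}$. In that range our polynomial-time bound is never larger than theirs, up to a constant. Our bound for unrestricted running time is never larger for any $k$.

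We use several known tools:

- Multiplicative updates along cuts, and a random threshold shared by a facility and its connections, come from Alon et al. (2006).
- The interval model and the rounding along a chain of nested leases come from Meyerson (2005).
- Discarding items whose prices are polynomially far from a reference value appears in Alon et al. (2009).
- Tuning the additive term of the update is familiar from the primal-dual method (Buchbinder and Naor, 2009; Coester and Turoczy, 2026).
- Our lower bound follows Korman (2005) in placing a computationally hard instance inside an online one.

## 3 PROBLEM DESCRIPTION

**Definition 1.** *(non-metric OFSL) There are $m$ facilities, each offering some of $k$ services, and $L$ lease types with positive integer durations of at most $l_{max}$ days. Call $(j,s)$ a pair if facility $j$ offers service $s$. Each pair has a nonnegative price for each lease type. It also has a nonnegative dormant fee, due on every day on which it has no valid lease. These data are known in advance.*

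*The input lasts for days $0,\dots,T-1$, where $T\ge1$ is unknown. Clients $1,\dots,n$ arrive in this order, possibly several on one day. Client $i$ arrives on day $t_i$ and reveals a nonempty set $S_i$ of services and connecting costs $d_{ij}\in[0,\infty]$. It must immediately be connected to a set of facilities such that every $s\in S_i$ has a valid lease at one of them. Connecting $i$ to $j$ costs $d_{ij}$, however many services $i$ uses there. The objective is the sum of lease prices, dormant fees and connecting costs.*

A lease starts on the day it is bought. Our upper bounds also hold, with the same proofs, in the interval model used by Markarian and Khallouf, where durations are powers of two and leases are aligned.

A *request* is a tuple $(i,s)$ with $s\in S_i$. Let $F_{i,s}$ be the set of facilities $j$ that offer $s$ and have $d_{ij}<\infty$. We assume it is nonempty. Client $i$ *reaches* the pair $(j,s)$ if $s\in S_i$ and $j\in F_{i,s}$. Thus $f=\max|F_{i,s}|$, and $\Delta$ is the largest number of clients that reach one pair within $l_{max}$ consecutive days.

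Let $f_i$ and $\Delta_i$ be the same quantities for clients $1,\dots,i$ only. They are nondecreasing in $i$ and are known when client $i$ arrives.

## 4 GRAPH FORMULATION

We first dispose of the fees and give the leases a nested structure.

**Dormant Fees.** A doubling strategy handles the fees without looking at the clients.

**Lemma 1.** *There is a deterministic online procedure whose leases and dormant fees cost at most $8\,Opt$ in total.*

*Proof.* Fix a pair. Its *options* are the $L$ lease types and the fee, viewed as an option of duration one. Option $o$ has duration $l_o$ and price $c_o$. Let $g$ be the least cost of covering days $0,\dots,T-1$ by options. The values $g$ of all pairs sum to at most $Opt$, so it suffices to pay at most $8g$. If some option is free, we always use it. Otherwise, put $T_{-1}=0$ and

$$B_h=2^h\min_o c_o,\qquad T_h=\max_o\, l_o\lfloor B_h/c_o\rfloor\qquad(h\ge0).$$

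Stage $h$ consists of the days $t$ with $T_{h-1}\le t<T_h$. We cover it by consecutive copies of an option attaining $T_h$, at cost at most $B_h$. If day $T-1$ lies in stage $h$, the total cost is below $2B_h$. For $h=0$ we are done, since $B_0\le g$.

Let $h\ge1$, so that $T>T_{h-1}$. Suppose an optimal cover uses an option with $l_o\ge T$. Then $\lfloor B_{h-1}/c_o\rfloor=0$, and so $g\ge c_o>B_{h-1}$.

Otherwise, let $o$ be the option in that cover with the least price per day. We have $l_oB_{h-1}/c_o<T_{h-1}+l_o<2T$, and so $g\ge Tc_o/l_o>B_{h-1}/2$.

In both cases $2B_h=4B_{h-1}\le8g$. □

We run this procedure in the background. Further leases can only reduce the fees, so we ignore fees from now on.

**Interval Model.** For each pair, round durations down and positive prices up to powers of two. Repeatedly delete a type if another remaining type is at least as long and at most as expensive. Among the remaining types, a longer one costs at least twice as much as a shorter one.

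A *block* of the pair consists of a remaining type, of rounded duration $l$, and an interval $[ul,(u+1)l)$ with $u$ an integer. A block can be bought on any of its days by buying the original lease on that day. That lease costs no more and lasts at least until the block ends.

Let $Opt_B$ be the least cost of serving all clients with blocks, counting block prices and connecting costs.

**Lemma 2.** $Opt_B\le6\,Opt$.

*Proof.* A lease of price $c$ meets at most three aligned intervals of its rounded duration. Each of them lies in a block of price at most $2c$. □

The blocks of $(j,s)$ that contain day $t$ form a chain $K_{j,s}(t)$ under inclusion. We write $a_{j,s}$ for the price of the shortest one, which does not depend on $t$.

**Nodes and Edges.** The graph has a node for each client, facility and service. Every edge $e$ has a cost $c_e$.

- For $d_{ij}<\infty$, a *connection edge* $ij$ leads from client $i$ to facility $j$ and has cost $d_{ij}$.
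- Each block of $(j,s)$ is an edge from $j$ to $s$ whose cost is its price.

Serving request $(i,s)$ means owning an edge $ij$ and a block in $K_{j,s}(t_i)$, for some $j\in F_{i,s}$.

## 5 ONLINE ALGORITHM

Every edge $e$ carries a nondecreasing *value* $v_e$. Initially, connection edges of cost zero have value $1$, and all other edges have value $0$. For a block $e$, let $U_e$ be the total value of the blocks of the same pair that contain $e$, including $e$ itself.

At the start, each facility $j$ draws an independent *threshold* $\theta_j$ uniformly from $(0,1]$. There is no other randomness.

For client $i$ we use the parameters

$$\lambda_i=2\lceil\log_2(\Delta_i+1)\rceil,\quad w_i=2^{-\lambda_i},\quad \mu_i=\min\{f_i,\lambda_i\},\quad q_i=f_i\min\{L,2\lambda_i\},\quad \eta_i=\frac{\mu_i}{q_i}.$$

The sequences $\lambda_i,\mu_i,q_i$ are nondecreasing, and we write $\lambda,\mu,q$ for their final values. Note that $1/(mL)\le\eta_i\le1$.

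**Fallback Plans.** A *plan* for client $i$ is a map $\phi$ that assigns to each $s\in S_i$ a facility $\phi(s)\in F_{i,s}$. Its discounted cost is

$$V_i(\phi)=\sum_{j\in\phi(S_i)}d_{ij}+w_i\sum_{s\in S_i}a_{\phi(s),s}.$$

Minimizing $V_i$ is an offline facility location problem with opening costs $d_{ij}$, in which the services play the role of clients. We use a deterministic $\rho$-approximation for it. There are three choices.

- Trying all sets of facilities gives $\rho=1$.
- The greedy algorithm gives $\rho\le1+\ln k$ in polynomial time (Hochbaum, 1982).
- We may solve the standard linear relaxation and assign each service to a facility that receives at least $1/f$ of it. This gives $\rho\le f$ in polynomial time.

If $\phi_i$ is the chosen plan, the *fallback price* of request $(i,s)$ is $b_{i,s}=a_{\phi_i(s),s}$.

**Flows and Cuts.** The following notions refer to one request $(i,s)$. A facility $j\in F_{i,s}$ is *cheap* if $a_{j,s}\le w_ib_{i,s}$. A block $e$ is *affordable* if $c_e\le b_{i,s}/w_i$. The *flow* through $j\in F_{i,s}$ is

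$$z_j=\begin{cases}v_{ij}&\text{if $j$ is cheap,}\\[2pt] \min\big\{v_{ij},\ \sum_{e\in K_{j,s}(t_i)}v_e\big\}&\text{otherwise.}\end{cases}$$

The *cut* $Q$ is formed as follows. Each $j\in F_{i,s}$ contributes the edge $ij$ if $z_j=v_{ij}$. Otherwise it contributes all affordable blocks of $K_{j,s}(t_i)$. The cut is nonempty, because the shortest block at $\phi_i(s)$ is affordable. Flows and cuts are always computed from the current values.

---

**Algorithm 1: Online algorithm for non-metric OFSL, on the arrival of client $i$.**

**Phase 1.** Compute a $\rho$-approximate plan $\phi_i$. Connect $i$ to all facilities in $\phi_i(S_i)$.

**Phase 2.** For each $s\in S_i$ in turn, run *Raise*$(i,s)$ and then *Round*$(i,s)$.

***Raise*$(i,s)$.** Set $\beta\leftarrow b_{i,s}$. While $\beta>0$, $\max_jz_j<1$ and $\sum_jz_j<\lambda_i$:

1. Form the cut $Q$ and set $\gamma\leftarrow\min\{\beta/\mu_i,\ \min_{e\in Q}c_e\}$.
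2. For every $e\in Q$, set $v_e\leftarrow v_e+\dfrac{\gamma}{c_e}(v_e+\eta_i)$.
3. Set $\beta\leftarrow\beta-\gamma\mu_i$.

***Round*$(i,s)$.** If some $j\in F_{i,s}$ has $z_j\ge\theta_j$, choose one such $j$, connect $i$ to it, and apply (a) or (b). Otherwise apply (c).

- (a) If $j$ is cheap, buy the shortest block of $K_{j,s}(t_i)$.
- (b) If $j$ is not cheap, buy the longest block $e\in K_{j,s}(t_i)$ with $U_e\ge\theta_j$.
- (c) Buy the shortest block of $K_{\phi_i(s),s}(t_i)$.

An edge that is already owned is not bought again.

---

The block in (b) exists, since the shortest block of the chain has $U_e\ge z_j\ge\theta_j$. The connection needed in (c) was made in Phase 1. Hence every request is served.

Phase 1 and *Raise* never look at the thresholds or at earlier purchases. All plans, values and flows are therefore determined by the input.

## 6 COMPETITIVE ANALYSIS

Fix a solution of cost $Opt_B$. For each request $(i,s)$, fix a facility $j^*(i,s)$ and a block $e^*(i,s)$ through which this solution serves it. We bound the costs of Phase 1, *Raise* and *Round* in turn.

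**Phase 1.** The discounts are chosen so that the requests sharing a block have total weight below one.

**Lemma 3.** *The sum of $w_i\,c_{e^*(i,s)}$ over all requests is at most the block cost of the fixed solution. Moreover,*

$$\sum_iV_i(\phi_i)\le\rho\,Opt_B.$$

*Proof.* Consider a block $e$ of a pair $(j,s)$. The requests assigned to $e$ come from distinct clients, which all reach $(j,s)$ within $l_{max}$ consecutive days. If $i$ is the $r$-th of these clients, then $\Delta_i\ge r$, and so $w_i\le(r+1)^{-2}$. Since $\sum_{r\ge1}(r+1)^{-2}<1$, the first claim follows.

The map $s\mapsto j^*(i,s)$ is a plan for client $i$. Its discounted cost is at most the connecting cost of $i$ in the fixed solution plus $w_i\sum_{s\in S_i}c_{e^*(i,s)}$. Summing over $i$ and applying the first claim proves the second. □

***Raise*.** We call $\gamma\mu_i$ the *charge* of an iteration. The charges of request $(i,s)$ sum to at most $b_{i,s}$, with equality if its loop ends with $\beta=0$. Let $C$ be the total charge of all requests.

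**Lemma 4.** *Each call of Raise performs $O(m^2L^2)$ well-defined iterations. No value ever exceeds $3$, and the final values satisfy $\sum_ec_ev_e\le2C$.*

*Proof.* Consider an iteration for $(i,s)$, so that $b_{i,s}>0$. The edges that facility $j$ contributes to $Q$ have total value at most $z_j<1$. Therefore

$$\sum_{e\in Q}v_e\le\sum_jz_j\le\min\{f_i,\lambda_i\}=\mu_i.\tag{2}$$

Every edge of $Q$ has positive cost. Indeed, free connection edges have value $1$, and blocks enter $Q$ only at facilities that are not cheap.

At a facility that is not cheap, the prices of the affordable blocks of the chain are distinct powers of two in the interval $(2^{-\lambda_i}b_{i,s},\,2^{\lambda_i}b_{i,s}]$. There are at most $\min\{L,2\lambda_i\}$ of them, so $|Q|\le q_i$. By (2), the iteration increases $\sum_ec_ev_e$ by

$$\gamma\sum_{e\in Q}(v_e+\eta_i)\le\gamma(\mu_i+q_i\eta_i)=2\gamma\mu_i.$$

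This sum is initially zero, so it ends at most $2C$.

Since $\gamma\le c_e$ and $v_e<1$ for $e\in Q$, an updated value is at most $2v_e+\eta_i\le3$.

Finally, each iteration either sets $\beta$ to zero or raises the value of a least-cost edge of $Q$ by at least $\eta_i\ge1/(mL)$. One call involves at most $m(L+1)$ edges, and an edge of value at least $1$ never enters a cut. This bounds the number of iterations. □

**Lemma 5.** $C\le\big(1+\mu\log_2(1+3q/\mu)\big)\,Opt_B$.

*Proof.* First consider the requests whose block $e^*(i,s)$ is not affordable. The charges of such a request sum to at most $b_{i,s}<w_i\,c_{e^*(i,s)}$. By Lemma 3, these requests contribute at most $Opt_B$ together.

For any other request, every cut contains either the connection edge from $i$ to $j^*(i,s)$ or the block $e^*(i,s)$. Assign the charge of the iteration to that edge, and call the edge $e$. It belongs to the fixed solution.

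Let $\eta=\mu/q$ and $\Phi_e=\log_2(1+v_e/\eta)$. We have $\eta_i\ge\mu_i/q=(\mu_i/\mu)\eta$ and $\mu_i\le\mu$. Hence $v_e+\eta_i\ge(\mu_i/\mu)(v_e+\eta)$, and the iteration increases $\Phi_e$ by

$$\log_2\Big(1+\frac{\gamma}{c_e}\cdot\frac{v_e+\eta_i}{v_e+\eta}\Big)\ \ge\ \log_2\Big(1+\frac{\gamma\mu_i}{c_e\mu}\Big)\ \ge\ \frac{\gamma\mu_i}{c_e\mu}.$$

The last step uses $\log_2(1+x)\ge x$ for $x\in[0,1]$.

The potential $\Phi_e$ is nonnegative and never decreases. By Lemma 4 it is at most $\log_2(1+3q/\mu)$. The total charge assigned to $e$ is thus at most $c_e\,\mu\log_2(1+3q/\mu)$. Summing over the edges of the fixed solution completes the proof. □

***Round*.** We start with the purchases that can be compared to the values.

**Lemma 6.** *The connections made by Round and the blocks bought by rule (b) have total expected cost at most $4C$.*

*Proof.* *Round* connects $i$ to $j$ only if $\theta_j$ is at most the final value $v_{ij}$. This has probability at most $v_{ij}$.

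Now let $e$ be a block at facility $j$. Let $U_e^-$ and $U_e^+$ be the values of $U_e$ before and after the clients arriving during $e$ are processed. Both are determined by the input. At the first of these moments $v_e=0$. Hence $U_e-v_e\ge U_e^-$ from then on.

When rule (b) buys $e$, we have $\theta_j\le U_e$. We also have $U_e-v_e<\theta_j$, because $U_e-v_e$ is the $U$-value of the next longer block of the chain, or zero if there is none. Thus $\theta_j\in(U_e^-,U_e^+]$, which has probability at most $U_e^+-U_e^-$.

Suppose the value of a block $e'$ increases by $\delta$ on day $t$. This contributes $\delta$ to $U_e^+-U_e^-$ exactly for the blocks $e\subseteq e'$ of the same pair that contain $t$. Prices at least double along a chain, so the prices of these blocks sum to at most $2c_{e'}$. Therefore

$$\sum_{\text{blocks }e}c_e\,(U_e^+-U_e^-)\le2\sum_{\text{blocks }e}c_ev_e.$$

The expected cost in question is at most $2\sum_ec_ev_e$, with the sum over all edges. By Lemma 4 this is at most $4C$. □

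**Lemma 7.** *The connections made in Phase 1 and the blocks bought by rules (a) and (c) have total expected cost at most $C+2\rho\,Opt_B$.*

*Proof.* Fix a request $(i,s)$. Rule (a) costs at most $w_ib_{i,s}$. Rule (c) costs at most $b_{i,s}$, and we distinguish how *Raise* ended.

- If $\beta=0$, then $b_{i,s}$ equals the total charge of the request.
- If some $z_j\ge1$, rule (c) is not applied.
- Otherwise, all $z_j<1$ and $\sum_jz_j\ge\lambda_i$. The flows do not depend on the thresholds, so rule (c) is applied with probability $\prod_j(1-z_j)\le\exp(-\lambda_i)\le w_i$.

Summing over all requests, the expected cost in question is at most

$$\sum_i\sum_{j\in\phi_i(S_i)}d_{ij}+C+2\sum_i\sum_{s\in S_i}w_ib_{i,s}\ \le\ C+2\sum_iV_i(\phi_i).$$

Lemma 3 completes the proof. □

Combining these bounds gives the main result.

**Theorem 1.** *Let $R$ be as in (1). Against an oblivious adversary, non-metric OFSL admits:*

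1. *a randomized algorithm with competitive ratio $O(R)$, and in particular $O(\log m\log n)$, if running time is unrestricted;*
2. *a randomized polynomial-time algorithm with competitive ratio $O(R+\min\{f,\log k\})$, and in particular both $O(\log m\log n+\log k)$ and $O(f\log L)$.*

*Neither algorithm needs to know $n$, $f$, $\Delta$ or $T$ in advance.*

*Proof.* By Lemmas 6 and 7, Algorithm 1 has expected cost at most $5C+2\rho\,Opt_B$. Add the background procedure of Lemma 1 and apply Lemmas 2 and 5. The total expected cost is at most

$$\big(38+12\rho+30\,\psi(\mu)\big)\,Opt,\qquad\text{where }\psi(u)=u\log_2(1+3q/u).$$

The function $\psi$ is increasing for $u>0$, since $\ln(1+x)\ge x/(1+x)$. We have $\mu=\min\{f,\lambda\}$ and $q=f\min\{L,2\lambda\}$. Hence

$$\psi(\mu)\le\psi(\lambda)\le\lambda\log_2(1+6f)\qquad\text{and}\qquad\psi(\mu)\le\psi(f)=f\log_2\big(1+3\min\{L,2\lambda\}\big).$$

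Since $\lambda=O(\log\Delta)$, we get $\psi(\mu)=O(R)$.

For part 1, take $\rho=1$. For part 2, take the better of the two polynomial-time plans, so that $\rho\le\min\{f,1+\ln k\}$. The running time is then polynomial by Lemma 4. □

## 7 LOWER BOUNDS

**Bounds in $m$ and $n$.** Online Set Cover is the special case with one service, one long lease type, no fees, and connecting costs in $\{0,\infty\}$. Levin (2026) proved that every randomized algorithm for it has ratio

$$\Omega\Big(\frac{\log m\log n}{\log\log m+\log\log n}\Big)$$

for all sufficiently large $n$ and $\log^2n\le m\le2^n$. In this range, part 1 of Theorem 1 is optimal up to the denominator.

Korman (2005) proved a bound of $\Omega(\log m\log n)$ for polynomial-time algorithms, with $m$ polynomial in $n$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under that assumption, part 2 is optimal up to a constant when $m$ and $k$ are polynomial in $n$.

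**Bounds in $f$ and $L$.** We use two published results.

*Fact A* (Dinur et al., 2005). For every fixed $f\ge3$ and $\varepsilon>0$, it is NP-hard to approximate minimum vertex cover in $f$-uniform hypergraphs within a factor $f-1-\varepsilon$.

A *fractional* Parking Permit algorithm buys nonnegative amounts of permits online, so that the total amount valid on each rainy day is at least one. Let $P(\sigma)$ be the optimal offline cost for a set $\sigma$ of rainy days.

*Fact B* (Meyerson, 2005; Coester and Turoczy, 2026, Section 3.2). There is an absolute constant $\kappa>0$ with the following property. For every $L\ge2$, there are $L$ permit types and a number $D$ such that every fractional algorithm pays at least $\kappa\log L\cdot P(\sigma)$ on some nonempty $\sigma\subseteq\{0,\dots,D-1\}$.

**Theorem 2.** *Fix $f\ge3$ and $L\ge2$, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. On instances with these parameters, every randomized polynomial-time algorithm for non-metric OFSL has competitive ratio:*

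1. *at least $\kappa f\log L/4$, even with one service and no fees;*
2. *at least $f-1$, even with one client.*

*Proof.* Let $H$ be an $f$-uniform hypergraph whose minimum vertex cover has size $\tau\ge1$. In both parts there is one facility per vertex.

For part 1, every facility offers the single service, with the lease types of Fact B and no fee. For $\sigma\subseteq\{0,\dots,D-1\}$, define an instance $I_\sigma$ lasting $D$ days. On each day of $\sigma$, one client arrives for each hyperedge. Its connecting cost is $0$ to the vertices of that hyperedge and $\infty$ to all others. Following an optimal permit schedule at every vertex of a minimum cover shows that $Opt(I_\sigma)\le\tau P(\sigma)$.

Suppose a polynomial-time algorithm $A$ has ratio $r\le\kappa f\log L/4$. On each day $t\in\sigma$, the facilities at which $A$ holds a lease form a vertex cover $W_{\sigma,t}$. Put

$$g=\min_{\sigma,\ t\in\sigma}\mathbb{E}\,|W_{\sigma,t}|.$$

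Define a fractional algorithm as follows. On each day, it buys of each type $1/g$ times the expected number of leases of that type that $A$ buys on that day. It is online because $A$ is, and it is feasible by the choice of $g$. Its cost on $\sigma$ is at most $r\tau P(\sigma)/g$. Fact B now gives

$$g\le\frac{r\tau}{\kappa\log L}\le\frac{f\tau}{4}.$$

Run $A$ on all $2^D$ instances $I_\sigma$ and output the smallest cover seen. This takes polynomial time, since $D$ is a constant. By Markov's inequality, the output has size at most $f\tau/2$ with probability at least $1/2$. As $f/2<f-1$, Fact A implies $\mathsf{NP}\subseteq\mathsf{BPP}$.

For part 2, create one service per hyperedge, offered at the vertices of that hyperedge. All prices and fees are zero. A single client requests every service and has connecting cost $1$ to every facility. A solution is then a vertex cover, and its cost is its size.

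Suppose an algorithm has ratio $r<f-1$, and fix $r'$ with $r<r'<f-1$. With probability at least $1-r/r'$, it returns a cover of size at most $r'\tau$. Repeating it and applying Fact A again gives $\mathsf{NP}\subseteq\mathsf{BPP}$. □

Under the stated assumption, part 1 and Theorem 1 show that the best polynomial-time ratio in terms of $f$ and $L$ is $\Theta(f\log L)$. In part 2 we have $\Delta=1$, so $R=O(\log f)$. The additive term in the polynomial-time bound of Theorem 1 therefore cannot be dropped.

## 8 DISCUSSION & FUTURE WORK

Measured in $m$ and $n$, leases, dormant fees and multiple services do not raise the classical $O(\log m\log n)$ bound for non-metric Facility Location. Our polynomial-time version pays only an additive $O(\log k)$ more. This is consistent with the $\Omega(\log L)$ lower bound for Parking Permit, which requires many clients: for $m=1$, Theorem 1 gives the ratio $O(\log\min\{L,\log n\})$.

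Three questions remain. First, Theorem 2 concerns polynomial-time algorithms, and we do not know whether the product $f\log L$ is necessary with unlimited computation. Second, $\Delta$ counts repeated arrivals from the same location separately, and a bound in terms of distinct locations would be stronger when a few of them recur often. Third, our analysis relies on an oblivious adversary, and it leaves open what deterministic algorithms can achieve when the possible clients are known in advance.
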